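# Consistency of Myopic Sampling for Contextual Selection: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Contextual Selection

- There are $M\ge2$ alternatives, whose mean performances $\theta_1(x),\dots,\theta_M(x)$ are unknown functions of a covariate $x\in\mathcal X\subset\mathbb R^d$.
- Noisy samples are collected one at a time, in order to find the best alternative for each $x$.
- Zhang (2019), reporting joint work with Ding, Hong, and Shen, states that the myopic sampling strategy is consistent under Gaussian process priors.
- **Goal:** a short proof of all three conclusions of that theorem.
  - The tools are the Jensen and Cauchy–Schwarz inequalities and the convergence of a real-valued martingale.
  - The prior covariances only need to be continuous. Neither stationarity nor continuity of sample paths is used.
- One clarification of the statement is unavoidable: $x$ must lie in the support of the measure that defines the objective.
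  - With a positive weight on a box, or on any domain equal to the closure of its interior, this means every $x\in\mathcal X$.
  - Outside the support the statement can be false, as an example after the proof shows.

## Related Literature

- Ranking and selection
  - Frazier et al. (2008, 2009) prove consistency of the myopic, or knowledge-gradient, strategy without covariates. Identity (3) below is standard in this literature.
  - Pearce and Branke (2018) use an integrated knowledge gradient with covariates. Pearce et al. (2020) prove consistency on finite domains.
- The original proof
  - Zhang (2019) outlines it, and Ding et al. (2022) is the journal version. Comparisons here refer to the statement and outline in the talk.
  - It first analyzes an alternative that is sampled infinitely often, using reproducing kernel Hilbert spaces to obtain uniform convergence of the posterior covariance. It then shows that every alternative is sampled infinitely often.
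- The supermartingale approach, which is the closest to the present one
  - Bect et al. (2019) give a general consistency theory for myopic designs. Buckingham et al. (2024) adapt it to a criterion that integrates over covariates.
  - These proofs assume continuous sample paths. They show that the gains vanish, construct a limiting posterior through martingale convergence in a Banach space, pass the gain to that limit, and identify the posteriors with zero gain.
  - I borrow their first idea: a bounded reward forces the one-step gains to vanish.
- The simplification
  - I take expectations *before* taking limits. Jensen's inequality then bounds the expected gain below by a fixed function of a single number, as in (7).
  - No limiting posterior has to be constructed, and the sampled alternatives and locations are never tracked.

## Bayesian Formulation

- Under the prior, $\theta_1,\dots,\theta_M$ are independent, jointly measurable Gaussian processes with means $\mu_i^0$ and covariances $k_i^0$.
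- Let $\mathcal F^n$ be the information after $n$ samples. A strategy makes an $\mathcal F^n$-measurable decision $(a^n,v^n)$. It then observes $\theta_{a^n}(v^n)$ plus independent centered normal noise with variance $\lambda_{a^n}(v^n)$.
- Write $\mu_i^n(v)=\mathbb E[\theta_i(v)\mid\mathcal F^n]$ and $k_i^n(v,w)=\mathrm{Cov}^n[\theta_i(v),\theta_i(w)]$, where $\mathrm{Cov}^n$ and $\mathrm{Var}^n$ are conditional on $\mathcal F^n$. Reading $0/0$ as $0$, put

$$\tilde\sigma_i^n(v,x)=\frac{k_i^n(v,x)}{\sqrt{k_i^n(x,x)+\lambda_i(x)}}.\tag{1}$$

- The posterior is given by ordinary Gaussian conditioning (Rasmussen and Williams, 2006, Chapter 2). If $(a^n,v^n)=(i,x)$, only alternative $i$ is updated:

$$\begin{aligned}\mu_i^{n+1}(v)&=\mu_i^n(v)+\tilde\sigma_i^n(v,x)Z^{n+1},\\ k_i^{n+1}(v,w)&=k_i^n(v,w)-\tilde\sigma_i^n(v,x)\,\tilde\sigma_i^n(w,x),\end{aligned}\tag{2}$$

  where $Z^{n+1}$ is standard normal given $\mathcal F^n$.

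- By (2), the posterior variance of a finite linear combination of values of $\theta_i$ never increases. Also, $\mu_i^n$ and $k_i^n$ are continuous if $\mu_i^0$ and $k_i^0$ are.

## Myopic Sampling Strategy

- Let $\nu$ be a finite Borel measure on $\mathcal X$, and define the reward

$$R^n=\int_{\mathcal X}\max_a\mu_a^n(v)\,\nu(\mathrm dv).$$

  This covers both objectives in Zhang (2019), namely $\nu(\mathrm dv)=\mathrm dv$ and $\nu(\mathrm dv)=\gamma(v)\,\mathrm dv$ for a density $\gamma$.

- For $s,c\ge0$ and $Z$ standard normal, let $\psi(s,c)=\mathbb E(sZ-c)^+$. Then $\psi(0,c)=0$. Moreover, $\psi(\cdot,c)$ is strictly increasing, because only $Z>0$ contributes and $Z$ is unbounded above.

- For real $\alpha,\beta,\sigma$,

$$\mathbb E\max(\alpha+\sigma Z,\beta)-\max(\alpha,\beta)=\psi(|\sigma|,|\alpha-\beta|).\tag{3}$$

  Indeed, the difference of the two maxima is $(\sigma Z-|\alpha-\beta|)^+$ if $\alpha\le\beta$, and $\sigma Z+(-\sigma Z-|\alpha-\beta|)^+$ otherwise. Take expectations and use the symmetry of $Z$.

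- Put $\Delta_i^n=\mu_i^n-\max_{a\ne i}\mu_a^n$. By (2), (3), and Fubini's theorem, $\mathbb E[R^{n+1}-R^n\mid\mathcal F^n]=G^n(a^n,v^n)$, where

$$G^n(i,x)=\int_{\mathcal X}\psi\big(|\tilde\sigma_i^n(v,x)|,\,|\Delta_i^n(v)|\big)\,\nu(\mathrm dv).\tag{4}$$

- A strategy is *myopic* if $(a^n,v^n)$ maximizes the gain $G^n$ for every $n$. Ties may be broken in any measurable way.

## Asymptotic Analysis

Let $\mathcal X_\nu$ be the support of $\nu$, that is, the set of $x\in\mathcal X$ whose neighborhoods in $\mathcal X$ all have positive measure. It always contains $\nu$-almost every point. It equals $\mathcal X$ when $\mathcal X$ is the closure of its interior and $\nu$ has an almost everywhere positive density.

**Theorem.** *Under any myopic strategy, for every $i$ and every $x\in\mathcal X_\nu$,*

(i) $\mathrm{Var}^N[\theta_i(x)]\to0$ *a.s. as $N\to\infty$;*

(ii) $\mu_i^N(x)\to\theta_i(x)$ *a.s. and in $L^2$;*

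(iii) *a.s.,* $\arg\max_a\mu_a^N(x)=\arg\max_a\theta_a(x)$ *for all large $N$;*

*provided that*

(a) *each $k_a^0$ is continuous;*

(b) *each $\mu_a^0$ is continuous and each $\lambda_a$ is finite and measurable;*

(c) *$\mathcal X$ is compact.*

Each of (a)–(c) is implied by the corresponding assumption in Zhang (2019).

## Proof

Fix $i$ and $x\in\mathcal X_\nu$. Define the numbers

$$s_n=\mathbb E\int_{\mathcal X}|\tilde\sigma_i^n(v,x)|\,\nu(\mathrm dv),\qquad C=\sum_{a=1}^M\int_{\mathcal X}\mathbb E|\theta_a(v)|\,\nu(\mathrm dv).$$

They are finite, because the prior means and variances are bounded and $\tilde\sigma_i^n(v,x)^2\le k_i^n(v,v)\le k_i^0(v,v)$.

**Step 1: $s_n\to0$.** Both $|\max_a\mu_a^n|$ and $|\Delta_i^n|$ are at most $\sum_a|\mu_a^n|$, and $\mathbb E|\mu_a^n(v)|\le\mathbb E|\theta_a(v)|$. Hence

$$\mathbb E|R^n|\le C,\qquad \mathbb E\int_{\mathcal X}|\Delta_i^n(v)|\,\nu(\mathrm dv)\le C.\tag{5}$$

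Jensen's inequality, in the form $\int f^+\ge(\int f)^+$, now gives for every real $z$

$$\mathbb E\int_{\mathcal X}\big(|\tilde\sigma_i^n(v,x)|\,z-|\Delta_i^n(v)|\big)^+\,\nu(\mathrm dv)\ \ge\ (s_nz-C)^+.\tag{6}$$

Integrate (6) against the standard normal density of $z$. By (4), the left side becomes $\mathbb E\,G^n(i,x)$. Since the strategy is myopic,

$$\mathbb ER^{n+1}-\mathbb ER^n\ \ge\ \mathbb E\,G^n(i,x)\ \ge\ \psi(s_n,C)\ \ge\ 0.\tag{7}$$

Thus $\mathbb ER^n$ is nondecreasing. It is bounded by (5), so its increments tend to zero, and $\psi(s_n,C)\to0$. Since $\psi(\cdot,C)$ increases strictly from $0$, we obtain $s_n\to0$.

**Step 2: $\mathbb E\,k_i^n(x,x)\to0$.** Posterior variances do not exceed prior variances, so the Cauchy–Schwarz inequality gives

$$k_i^n(x,x)-k_i^n(v,x)=\mathrm{Cov}^n[\theta_i(x)-\theta_i(v),\,\theta_i(x)]\le\sqrt{\mathrm{Var}[\theta_i(x)-\theta_i(v)]\;k_i^0(x,x)}.$$

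Let $\varepsilon>0$. The right side is deterministic and does not depend on $n$. By (a), it is at most $\varepsilon$ for all $v$ in some neighborhood $B$ of $x$ in $\mathcal X$. Using (1), for $v\in B$,

$$k_i^n(x,x)\le\varepsilon+|\tilde\sigma_i^n(v,x)|\sqrt{k_i^0(x,x)+\lambda_i(x)}.$$

We have $\nu(B)>0$ because $x\in\mathcal X_\nu$. Averaging over $B$ and taking expectations,

$$\mathbb E\,k_i^n(x,x)\le\varepsilon+\frac{\sqrt{k_i^0(x,x)+\lambda_i(x)}}{\nu(B)}\,s_n.$$

Let $n\to\infty$ and then $\varepsilon\to0$.

**Step 3: the three conclusions.**

(i) The sequence $k_i^n(x,x)$ is nonnegative and nonincreasing, and its mean tends to zero. Its limit is therefore zero a.s.

(ii) We have $\mathbb E(\mu_i^n(x)-\theta_i(x))^2=\mathbb E\,k_i^n(x,x)\to0$. Also, $\mu_i^n(x)$ is an $L^1$-bounded martingale, so it converges a.s. by Doob's theorem (Williams, 1991, Chapter 11). The two limits agree.

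(iii) For $a\ne b$, the normal variable $\theta_a(x)-\theta_b(x)$ is either a.s. nonzero or a.s. zero. In the first case, (ii) shows that $\mu_a^N(x)-\mu_b^N(x)$ eventually has the same sign. In the second, $\mu_a^N(x)-\mu_b^N(x)=0$ for all $N$. There are finitely many pairs, so the two rankings eventually coincide. ∎

## Covariates Outside the Support

The condition $x\in\mathcal X_\nu$ cannot be dropped, even under the original assumptions, which ask only that the compact set $\mathcal X$ have nonempty interior.

**Example.** Take $M=2$, $\mathcal X=[0,1]\cup\{2\}$, $\nu(\mathrm dv)=\mathrm dv$, $\mu_i^0=0$, $\lambda_i=1$, and $k_i^0(x,x')=e^{-|x-x'|}$. Every assumption in Zhang (2019) holds, but all three conclusions fail at $x=2$.

*Proof.* Put $r=e^{-1}$. At $n=0$, for each $i$ and all $v\in[0,1]$,

$$\mu_i^n(2)=r\mu_i^n(1),\qquad k_i^n(v,2)=rk_i^n(v,1),\qquad k_i^n(2,2)=r^2k_i^n(1,1)+1-r^2.\tag{8}$$

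By (2), a sample at any $x\in[0,1]$ preserves (8), since $\tilde\sigma_i^n(2,x)=r\tilde\sigma_i^n(1,x)$. While (8) holds, we have for $v\in[0,1]$

$$\tilde\sigma_i^n(v,2)=\frac{k_i^n(v,1)}{\sqrt{k_i^n(1,1)+2e^2-1}},\qquad \tilde\sigma_i^n(v,1)=\frac{k_i^n(v,1)}{\sqrt{k_i^n(1,1)+1}}.$$

By (2) and Cauchy–Schwarz, $k_i^{n+1}(1,1)\ge k_i^n(1,1)/2$. So the common numerator is positive at $v=1$, and by continuity near $1$. Since $\psi$ is strictly increasing in its first argument, (4) gives $G^n(i,2)<G^n(i,1)$.

By induction, the point $2$ is never sampled and (8) holds for all $n$. Consequently:

- $\mathrm{Var}^N[\theta_i(2)]\ge1-r^2$ for all $N$, so (i) fails.
- By the theorem at $x=1$, $\mu_i^N(2)\to r\theta_i(1)$. This limit differs from $\theta_i(2)$ a.s., so (ii) fails.
- The differences $\theta_1(1)-\theta_2(1)$ and $\theta_1(2)-\theta_2(2)$ form a nondegenerate normal pair. They have opposite signs with positive probability, so (iii) fails. ∎

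## Generalization

- **Inexact maximization.** Suppose only that $G^n(a^n,v^n)\ge G^n(i,x)-\eta_n$ for all $(i,x)$, where $\eta_n\ge0$ and $\mathbb E\eta_n\to0$. Bect et al. (2019) consider such designs with deterministic $\eta_n$.
  - Since $G^n\ge0$, the sequence $\mathbb ER^n$ is still nondecreasing and bounded.
  - In place of (7) we get $\psi(s_n,C)\le\mathbb ER^{n+1}-\mathbb ER^n+\mathbb E\eta_n\to0$. The rest of the proof is unchanged.

- **Uniform convergence of the variances.** The triangle inequality gives
$$\Big|\sqrt{k_i^n(x,x)}-\sqrt{k_i^n(v,v)}\Big|\le\sqrt{\mathrm{Var}[\theta_i(x)-\theta_i(v)]},$$
so the posterior standard deviations are equicontinuous. Applying (i) on a countable dense subset of the compact set $\mathcal X_\nu$ yields $\sup_{x\in\mathcal X_\nu}\mathrm{Var}^N[\theta_i(x)]\to0$ a.s.

- **Uniform convergence of the means.** Suppose that $\theta_i$ also has continuous sample paths, and let $w_\delta$ be its modulus of continuity.
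  - A continuous Gaussian process on a compact set satisfies $\mathbb E\sup|\theta_i|<\infty$ (see Bect et al., 2019, Section 2.2). Hence $\mathbb Ew_\delta\to0$ as $\delta\to0$.
  - The modulus of continuity of $\mu_i^N$ is at most $\mathbb E[w_\delta\mid\mathcal F^N]$. Applying (ii) on a finite $\delta$-net of $\mathcal X_\nu$ gives, a.s.,
$$\limsup_N\,\sup_{\mathcal X_\nu}|\mu_i^N-\theta_i|\le w_\delta+\lim_N\mathbb E[w_\delta\mid\mathcal F^N].$$
  - The right side has mean at most $2\,\mathbb Ew_\delta$. Letting $\delta\to0$ shows that $\mu_i^N\to\theta_i$ uniformly on $\mathcal X_\nu$ a.s.

## Concluding Remarks

- Consistency follows from two estimates.
  - A bounded reward forces the expected integral of $|k_i^n(\cdot,x)|$ to vanish (Step 1).
  - Continuity of the *prior* covariance turns this into vanishing posterior variance at $x$ (Step 2).
- Uniform convergence of the posterior is a main input to the earlier proofs on continuous domains. Here it is an optional consequence.
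- One argument covers the weighted and unweighted objectives, nonstationary priors, and inexact maximization.
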